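\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fl}{\Pi_{\mathrm{fl}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\labelenumi}{\alph{enumi})}
\allowdisplaybreaks

\title{A phase transition for hard cubes and simplex-free Vietoris--Rips complexes as the dimension tends to infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

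\begin{document}
\maketitle

\begin{abstract}
\noindent We study the probability that a Poisson Vietoris--Rips complex of fixed mean degree has no edges, as the dimension $d$ tends to infinity and the radius is $o(1/d)$. Up to normalization, this is the partition function of a gas of hard particles. For every particle shape we show that the second virial functional gives the pressure up to an error that is exponentially small in $d$. For $\ell_p$-balls the limiting pressure exists, and it has a phase transition if and only if $p>2$. For cubes the transition takes place at a packing fraction between $2\cdot2^{-d}$ and $4.61\cdot 2^{-d}$. For the uniform norm on the torus, a weaker form of the transition holds for every higher component of the $\mathbf f$-vector. All transitions refer to the limit $d\to\infty$.
\end{abstract}

\section{Introduction}

Simplex counts of high-dimensional random geometric complexes behave in many respects like sums of independent indicators. For the Vietoris--Rips complex in the uniform norm, Grygierek \cite{Gry} proved Gaussian and Poisson limit theorems for the number $F_k$ of $k$-simplices, under growth conditions on the intensity. Further functionals of sparse graphs are treated in \cite{BHRW}. The Poisson limit theorem gives $\PP(F_k=0)\approx e^{-\E F_k}$ when $\E F_k$ converges. We ask what becomes of this probability when $\E F_k$ is comparable to the number of vertices. In contrast to the percolation threshold \cite{GL}, the answer depends on the norm even as $d\to\infty$.

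Let $\eta$ be a Poisson point process of intensity $t$ in $W:=[-\frac12,\frac12]^d$. Fix $\delta\in(0,\frac14)$ and a Borel set $B=-B\subseteq[-\delta,\delta]^d$ of volume $v>0$. We write $x\sim y$ if $x-y\in B$. The difference is taken either in $\R^d$ (free boundary) or modulo $\Z^d$ (periodic boundary), and both choices are allowed unless one is specified. A $k$-simplex is a set of $k+1$ pairwise adjacent points, and $F_k=F_k(\eta)$ counts the $k$-simplices in $\eta$. If $B$ is a ball of radius $\delta$, these are the faces of the Vietoris--Rips complex. Our main parameter is the mean degree
\[
z:=tv .
\]
The quantities $t$, $\delta$ and $B$ depend on $d$, and limits refer to $d\to\infty$ unless indicated otherwise. As in \cite{Gry}, boundary effects are removed by the assumption
\begin{equation}\label{eq:delta}
d\delta\to0 ,
\end{equation}
under which $\E F_1=(1+o(1))tz/2$. We define the \emph{pressure} $\Pi_B(z)\in[0,z]$ by
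\[
\PP(F_1=0)=\exp\Big(-t\Big(1-\frac{\Pi_B(z)}{z}\Big)\Big).
\]

For convex $B$, conditioning on $F_1=0$ turns $\eta$ into the gas of non-overlapping translates of $\frac12B$, and $\Pi_B$ is its pressure in reduced units. Whether such a gas has a phase transition is an old problem. Physicists have argued that in high dimension only the second term of the virial series matters \cite{FRW,FP}. For a homogeneous fluid this predicts the pressure
\[
\fl(z):=n+\frac{n^2}{2},\qquad\text{where } n=n(z)\text{ solves } ne^n=z,
\]
at packing fraction $n2^{-d}$. Within the same approximation, Kirkpatrick \cite{Kir} predicted that parallel cubes order at a bounded value of $n$. Rigorous results include analyticity of the infinite-volume pressure for $z<e$ \cite{MP}, spectral gaps under a positive definiteness condition \cite{KKO}, and lower bounds on the density of hard spheres \cite{JJP}. We know of no earlier proof that the approximation remains valid once the fluid is unstable, or that the predicted transition takes place.

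\subsection{Main results}

Put $h(u):=u-u\log(u/z)$, with $h(0):=0$. For a bounded measurable $\varrho:W\to[0,\infty)$ define
\[
K\varrho(x):=\frac1v\int_W\one\{x\sim y\}\varrho(y)\,dy,\qquad
\Phi_B(\varrho):=\int_W\Big(h(\varrho)-\frac12\,\varrho\,K\varrho\Big)dx .
\]
This is the second virial functional. Our first result justifies it for all shapes $B$, convex or not.

\begin{theorem}[Variational formula]\label{thm:var}
For all $d\ge1$, all $\delta$ and $B$ as above, and all $z>0$,
\[
\Big|\Pi_B(z)-\sup_\varrho\Phi_B(\varrho)\Big|\le 3\max\{1,z\}^2\cdot0.95^d .
\]
\end{theorem}

For a symmetric probability density $\nu$ on $\R^d$ let
\[
\hat\nu(\xi):=\int\cos(\xi\cdot x)\,\nu(x)\,dx,\qquad \kappa(\nu):=-\inf_\xi\hat\nu(\xi)\in[0,1].
\]
Let $\nu_B$ be the uniform density on $B$. Let $\phi_p$ be the density on $\R$ proportional to $e^{-|x|^p}$, let $\phi_\infty$ be the uniform density on $[-1,1]$, and put $\kappa_p:=\kappa(\phi_p)$.

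\begin{theorem}[Phase transition]\label{thm:main}
Let $1\le p\le\infty$, let $B$ be the $\ell_p$-ball of radius $\delta$, and assume \eqref{eq:delta}. For each fixed $z>0$ the limit $\Pi_p(z):=\lim_d\Pi_B(z)$ exists and depends only on $p$ and $z$.
\begin{enumerate}
\item If $p\le2$, then $\Pi_p(z)=\fl(z)$ for all $z$. In this case we put $n_p:=\infty$.
\item If $p>2$, then $\kappa_p>0$, and there is a number $n_p\in[2,1/\kappa_p]$ such that
\[
\Pi_p(z)=\fl(z)\quad\text{if } n(z)\le n_p,\qquad \Pi_p(z)>\fl(z)\quad\text{if } n(z)>n_p .
\]
In particular, $\Pi_p$ is not real analytic at $z=n_pe^{n_p}$.
\item If $p>2$, then $\theta_p:=\lim_{z\to\infty}\log\Pi_p(z)/\log z$ exists. With an absolute constant $c>0$,
\[
\frac{c\,z^{2\kappa_p/(1+\kappa_p)}}{\sqrt{\log z}}\le\Pi_p(z)\le\frac{\sqrt{8z}}{e}\qquad\text{for all } z\ge2 .
\]
\end{enumerate}
\end{theorem}

For cubes, $\kappa_\infty=-\min_x\frac{\sin x}{x}=0.21723\ldots$, so that
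\[
2\le n_\infty\le4.6034,\qquad 0.3569\le\theta_\infty\le\tfrac12 .
\]
Thus the pressure grows like a power of $z$, while $\fl(z)$ grows like $\frac12\log^2z$. For general shapes, the Fourier transform decides whether the fluid formula breaks down.

\begin{theorem}[Fourier criterion]\label{thm:crit}
Consider any sequence of sets $B$ as above, and assume \eqref{eq:delta}. Then $\Pi_B(z)\to\fl(z)$ for every $z\le1$. This convergence holds for every $z>0$ if and only if $\kappa(\nu_B)\to0$. For Euclidean balls and periodic boundary, $\Pi_B(z)-\fl(z)\to0$ uniformly in $z\le1.02^d$.
\end{theorem}

The two phases can be told apart by the fluctuations of the gas.

\begin{theorem}[Poisson and non-Poisson fluctuations]\label{thm:local}
In the setting of Theorem \ref{thm:main}, take periodic boundary, fix $z$, and condition $\eta$ on $F_1=0$. Let $N(x)$ be the number of points in $x+B$.
\begin{enumerate}
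\item If $n(z)<n_p$, then $N(0)$ converges in distribution to a Poisson variable of mean $n(z)$. Moreover, $\Cov(N(0),N(x))\to0$ uniformly over all $x$ for which $B$ and $x+B$ are disjoint.
\item If $n(z)>n_p$, then $\liminf_d\,(\Var N(0)-\E N(0))>0$. If in addition $p=\infty$, there is $c(z)>0$ such that for all large $d$
\[
\Cov\big(N(0),N(r\delta e_1)\big)\ge c(z)\qquad\text{whenever } 2<r\le c(z)\sqrt d .
\]
\end{enumerate}
\end{theorem}

For the higher components of the $\mathbf f$-vector we prove that a transition exists, without a formula beyond it. Put $\psi(g):=g\log g-g+1$ and
\[
I_k(\beta):=\min_{g\ge0}\big(\psi(g)+\beta g^{k+1}\big).
\]
The minimizer solves $g=\exp(-(k+1)\beta g^k)$, so $I_k$ is real analytic on $(0,\infty)$.

\begin{theorem}[Higher simplices]\label{thm:higher}
Fix $k\ge2$, let $B=[-\delta,\delta]^d$ with periodic boundary, and assume \eqref{eq:delta}. Fix $\beta>0$ and choose $t$ so that $\E F_k=\beta t$. There are $\beta_0,\beta_1\in(0,\infty)$, depending only on $k$, such that
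\begin{align*}
\lim_d\ -\tfrac1t\log\PP(F_k=0)&=I_k(\beta)\qquad\text{if }\beta\le\beta_0,\\
\limsup_d\ -\tfrac1t\log\PP(F_k=0)&<I_k(\beta)\qquad\text{if }\beta\ge\beta_1 .
\end{align*}
Hence no subsequential pointwise limit is real analytic in $\beta$ on all of $(0,\infty)$.
\end{theorem}

The power law is also visible in the unconditioned complex.

\begin{corollary}\label{cor:ind}
In the setting of Theorem \ref{thm:main}, fix $z\ge2$ and let $J$ be the largest size of an edge-free subset of $\eta$. If $p\le2$, then $\limsup_d\E J/t\le(2+2\log z)/z$. If $p=\infty$, then with an absolute constant $c>0$
\[
c\,z^{-0.65}\le\liminf_d\frac{\E J}{t}\le\limsup_d\frac{\E J}{t}\le2z^{-1/2}.
\]
\end{corollary}

\begin{remark}
We do not prove a phase transition in any fixed dimension. We also do not show that the second phase is periodic, and we determine neither the order of the transition nor its exact location. The bound $1/\kappa_p$ is the point at which the fluid becomes linearly unstable.
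\end{remark}

\begin{conjecture}
For cubes, $n_\infty=1/\kappa_\infty$ and $\theta_\infty=2\kappa_\infty/(1+\kappa_\infty)$.
\end{conjecture}

Variational formulas of this kind are known for Kac potentials \cite{GP} and for spin systems with many weak interactions \cite{BM,JKR,Eld}. Here the interaction is a hard constraint, and its range contains only boundedly many particles on average. Our proof uses the control representation of Poisson functionals \cite{BDM} and the martingale property of the optimal control \cite{KL}; see also the localization schemes in \cite{CE}. The idea of reducing covariances by revealing a small part of the configuration is taken from \cite{JKR,Eld}. A phase transition for a non-existence probability was obtained in \cite{JPPS} for triangles in $G(n,p)$, by comparing an analytic formula with a structured competitor, and Theorem \ref{thm:higher} follows that logic. Our competitor is a version of the Gaussian half-space of \cite{KMS}.

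Section \ref{sec:prelim} collects the tools. Section \ref{sec:birth} expresses the pressure through birth processes and bounds it from both sides. Section \ref{sec:proofs} analyses the variational problem and contains the proofs of the results above.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(W,dx)$. Let $\mu(dx):=dx/v$ and $B_x:=\{y\in W:y\sim x\}$. Then $\eta$ has intensity measure $z\mu$, and $\mu(B_x)\le1$. The function $h$ is concave, increases from $0$ to $z$ on $[0,z]$, and decreases afterwards. Replacing $\varrho$ by $\min\{\varrho,z\}$ therefore never decreases $\Phi_B$. We will use
\begin{equation}\label{eq:h}
h(u)\le w-u\log(w/z)\qquad(u\ge0,\ w>0),
\end{equation}
with equality for $w=u$. The standard Gaussian tail $\tau(b):=\PP(\mathcal N(0,1)\ge b)$ satisfies
\begin{equation}\label{eq:tail}
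\tau(b)\ge\frac{c\,e^{-b^2/2}}{1+b},\qquad\tau(\sigma b)\le\tau(b)\,e^{-(\sigma^2-1)b^2/2}\qquad(b\ge0,\ \sigma\ge1).
\end{equation}

\subsection{Conditioned Poisson processes and birth processes}

Let $\chi$ have the law of $\eta$ conditioned on $F_k=0$. The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\mathbf x\in\chi^j_{\ne}}f(\mathbf x,\chi)=t^j\int_{W^j}\E\big[f(\mathbf x,\chi\cup\mathbf x)\,\one\{F_k(\chi\cup\mathbf x)=0\}\big]\,d\mathbf x .
\end{equation}
Except in Subsection \ref{sec:higher}, we take $k=1$ and call $\chi$ the \emph{hard-core process}.

A \emph{birth process with rate} $u$ is a point process on $[0,1]\times W$ whose compensator, with respect to its history $(\cF_s)$, is $u_{s-}(y)\,ds\,\mu(dy)$. Our rates take values in $[0,z]$. Any such measurable function of the past can be realized as a rate by thinning a Poisson process. For bounded predictable $H$, the compensated sum
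\[
\sum_{\text{births }(r,y),\ r\le s}H_r(y)-\int_0^s\!\!\int_WH_ru_r\,d\mu\,dr
\]
is a martingale with second moment $\E\int_0^s\int_WH_r^2u_r\,d\mu\,dr$; see \cite{Bre}. We denote by $V_s$ the set of points of $W$ adjacent to no point born up to time $s$.

\subsection{Two inequalities}

The sharp form of Young's inequality \cite{Bec} states that
\[
\|f*f\|_2^2\le\gamma\,\|f\|_{4/3}^4\quad\text{on }\R^d,\qquad\text{where }\gamma:=\Big(\frac4{3\sqrt3}\Big)^d .
\]
Take $f=\one_B$. Since $\delta<\frac14$, we obtain for both boundary conditions
\begin{equation}\label{eq:young}
\int_W\mu(B_x\cap B_y)^2\,\mu(dy)\le\gamma\qquad\text{for all }x\in W.
\end{equation}
This is the only way in which the dimension enters Theorem \ref{thm:var}.

The second tool is Borell's reverse hypercontractive inequality \cite{Bor}, in the two-function form of \cite{MORSS}.

\begin{theorem}\label{thm:borell}
Let $(a_j,b_j)_j$ be independent pairs of uniformly distributed bits, each pair having correlation $r\in(-1,1)$. Put $q:=1-|r|$. For bounded measurable $f,g\ge0$,
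\[
\E[f(a)g(b)]\ge\big(\E f(a)^q\big)^{1/q}\big(\E g(b)^q\big)^{1/q}.
\]
\end{theorem}

The usual statement has $r\ge0$ and finitely many bits. Flipping the $b_j$ covers $r<0$, and martingale convergence covers countably many bits.

\subsection{Periodic profiles}

A \emph{profile} is a bounded measurable function $\varrho:\R^d\to[0,\infty)$ that is periodic under some lattice of full rank. We write $\M$ for the mean over a period. For a symmetric density $\nu$ put
\[
Q_\nu(f):=\M[f\cdot(\nu*f)],\qquad\Phi_\nu(\varrho):=\M h(\varrho)-\tfrac12Q_\nu(\varrho),\qquad\Psi_\nu(z):=\sup_\varrho\Phi_\nu(\varrho).
\]
Again it suffices to consider $\varrho\le z$. The value $\Psi_\nu(z)\in[0,z]$ does not change when $\nu$ is dilated. By Parseval's identity,
\begin{equation}\label{eq:parseval}
Q_\nu(f)\ge-\kappa(\nu)\,\M f^2,\qquad|Q_\nu(f)-Q_{\nu'}(f)|\le\sup_\xi|\hat\nu(\xi)-\hat\nu'(\xi)|\cdot\M f^2 .
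\end{equation}

\section{Birth-process representation of the pressure}\label{sec:birth}

Throughout this section $\bar z:=\max\{1,z\}$ and $\alpha:=\gamma^{1/5}\le0.95^d$. For a Borel set $A\subseteq W$ let
\[
Z(A,\lambda):=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\mu^j\{\mathbf x\in A^j:F_1(\mathbf x)=0\},
\]
so that $\Pi_B(z)=v\log Z(W,z)$. Given a birth process, define
\[
u_s^*(x):=z\,\one_{V_s}(x)\,\frac{Z(V_s\setminus B_x,(1-s)z)}{Z(V_s,(1-s)z)} .
\]
On $V_s$ we have $ze^{-z}\le u_s^*\le z$, because $\mu(B_x)\le1$.

\begin{lemma}\label{lem:control}
If the rate $u_s$ of a birth process vanishes outside $V_s$, then
\[
\Pi_B(z)\ge\int_0^1\E\int_Wh(u_s)\,dx\,ds ,
\]
with equality if $u=u^*$.
\end{lemma}

\begin{proof}
The process $\log Z(V_s,(1-s)z)$ starts at $\log Z(W,z)$ and ends at $0$. Since $\partial_\lambda Z(A,\lambda)=\int_AZ(A\setminus B_x,\lambda)\,\mu(dx)$, its derivative between births is $-\int u_s^*\,d\mu$. At a birth $(s,y)$ it jumps by $\log(u^*_{s-}(y)/z)$. Taking expectations and multiplying by $v$ gives
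\[
\Pi_B(z)=\int_0^1\E\int_{V_s}\big(u_s^*-u_s\log(u_s^*/z)\big)\,dx\,ds .
\]
Now apply \eqref{eq:h}.
\end{proof}

Give the points of the hard-core process independent uniform birth times in $[0,1]$. Conditionally on $\cF_s$, the later points form a Poisson process of intensity $z\,dr\,\mu(dx)$ on $(s,1]\times V_s$, conditioned to have no edges. This process has intensity $u^*_s(x)\,dr\,\mu(dx)$, and
\begin{equation}\label{eq:mart}
u_s^*(x)=z\,\PP(x\in V_1\mid\cF_s).
\end{equation}
Thus $u^*_s(x)$ is a martingale. The last two facts together show that the labelled hard-core process is a birth process with rate $u^*$.

\begin{lemma}\label{lem:upper}
Let $u=u^*$ be the rate of the labelled hard-core process. There is a deterministic $\varepsilon\in(0,\alpha)$ such that
\begin{align}
\E\|K(u_1-u_\varepsilon)\|^2&\le2\bar z^2\alpha^2,\label{eq:frozen}\\
\Pi_B(z)&\le\E\,\Phi_B(u_\varepsilon)+3\bar z^2\alpha.\label{eq:upper}
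\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Covariances.} Put $C_s(x,y):=\Cov(u_1(x),u_1(y)\mid\cF_s)$. Then $|C_s|\le z^2$, and $C_s(x,y)=0$ for $y\notin V_s$. We have
\[
\E[u_1(x)u_1(y)\mid\cF_s]=z^2\,\one_{V_s}(x)\one_{V_s}(y)\,\frac{Z(V_s\setminus(B_x\cup B_y),(1-s)z)}{Z(V_s,(1-s)z)} .
\]
Hence a birth at $y\in V_s$ with $y\not\sim x$ changes $u_s(x)$ by $C_s(x,y)/u_s(y)$. The expected sum of the squared jumps of the martingale $u_s(x)$ is at most $\E u_1(x)^2\le z^2$. Since $u_s(y)\le z$, this gives
\[
\int_0^1\E\int_{W\setminus B_x}C_s(x,y)^2\,\mu(dy)\,ds\le z^3 .
\]
The corresponding integral over $B_x$ is at most $z^4$. Integrating over $x$, we find $\varepsilon\in(0,\alpha)$ with
\[
\E\iint C_\varepsilon(x,y)^2\,\mu(dy)\,dx\le2\bar z^4/\alpha .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:young},
\[
\E\|K(u_1-u_\varepsilon)\|^2=\E\iint\mu(B_x\cap B_y)\,C_\varepsilon(x,y)\,\mu(dy)\,dx\le\big(2\bar z^4\gamma/\alpha\big)^{1/2}.
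\]
As $\gamma=\alpha^5$, this proves \eqref{eq:frozen}.

\emph{Step 2: Interaction.} Let $r\ge\varepsilon$. By Jensen's inequality, \eqref{eq:frozen} also holds with $u_r$ in place of $u_1$. The martingale property and $|u_r-u_\varepsilon|\le z$ give
\begin{equation}\label{eq:energy}
\E\langle u_r,Ku_r\rangle-\E\langle u_\varepsilon,Ku_\varepsilon\rangle=\E\langle u_r-u_\varepsilon,K(u_r-u_\varepsilon)\rangle\ge-2\bar z^2\alpha .
\end{equation}

\emph{Step 3: Entropy.} For $s\ge\varepsilon$ put $L_s:=\int_\varepsilon^sKu_r\,dr$. A point $x$ leaves $V_s$ at rate $Ku_s(x)$. Therefore $w_s:=u_\varepsilon\one_{V_s}e^{L_s}$ is a martingale for each $x$, with $w_\varepsilon=u_\varepsilon$. By \eqref{eq:h},
\[
h(u_s)\le w_s-u_s\log(u_\varepsilon/z)-u_sL_s ,
\]
where all terms are zero outside $V_s$. We take expectations and use that $u$ and $w$ are martingales. This yields
\[
\E\int_Wh(u_s)\,dx\le\E\int_Wh(u_\varepsilon)\,dx-\int_\varepsilon^s\E\langle u_r,Ku_r\rangle\,dr .
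\]
Insert \eqref{eq:energy} and integrate over $s$. Since $0\le h(u_s)\le z$, the equality case of Lemma \ref{lem:control} gives
\[
\Pi_B(z)\le\varepsilon z+\E\int_Wh(u_\varepsilon)\,dx-\frac{(1-\varepsilon)^2}2\,\E\langle u_\varepsilon,Ku_\varepsilon\rangle+\bar z^2\alpha .
\]
Replacing $(1-\varepsilon)^2$ by $1$ costs at most $\varepsilon z^2$, and \eqref{eq:upper} follows.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\Pi_B(z)\ge\sup_\varrho\Phi_B(\varrho)-2\bar z^{7/2}\gamma^{1/2}$.
\end{lemma}

\begin{proof}
The set $\{0\le\varrho\le z\}$ is weakly compact in $L^2(W)$. On it, $\int h(\varrho)$ is concave and continuous, hence weakly upper semicontinuous. The form $\langle\varrho,K\varrho\rangle$ is weakly continuous there, because $K$ is compact. So a maximizer $\varrho$ exists. The function $ze^{-K\varrho}$ is the unique pointwise maximizer of $u\mapsto h(u)-uK\varrho$. If it differed from $\varrho$ on a set of positive measure, a small step towards it would increase $\Phi_B$. We may thus assume $\varrho=ze^{-K\varrho}$ everywhere, and then
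\begin{equation}\label{eq:value}
\Phi_B(\varrho)=\int_W\varrho\,\big(1+\tfrac12K\varrho\big)\,dx .
\end{equation}

Define a birth rate as follows. Start with $u_0=\varrho$. Between births let
\[
\partial_su_s=u_s\min\{Ku_s,K\varrho\},
\]
and at a birth at $y$ set $u_s$ to zero on $B_y$. The differential equation is locally Lipschitz in the supremum norm, and its solution satisfies
\begin{equation}\label{eq:cap}
0\le u_s\le\varrho\,e^{sK\varrho}=ze^{-(1-s)K\varrho}\le z .
\end{equation}
So the process is well defined, and $u_s$ vanishes outside $V_s$. Compensating the jumps, we obtain
\[
u_s=\varrho+M_s-A_s,\qquad A_s:=\int_0^su_r\,(Ku_r-K\varrho)_+\,dr\ge0,
\]
where $M_s(x)$ is a centered martingale. In particular $(Ku_r-K\varrho)_+\le|KM_r|$. A birth at $y$ changes $KM_r(x)$ by at most $z\mu(B_x\cap B_y)$ in absolute value. Hence \eqref{eq:young} gives $\E(KM_r(x))^2\le z^3\gamma$, and so $\E A_s(x)\le z^{5/2}\gamma^{1/2}$.

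By \eqref{eq:cap} we have $h(u_s)\ge u_s(1+(1-s)K\varrho)$. Therefore
\[
\E h(u_s)\ge\varrho\,\big(1+(1-s)K\varrho\big)-(1+z)z^{5/2}\gamma^{1/2}.
\]
Integrate over $x$ and $s$, and use Lemma \ref{lem:control} and \eqref{eq:value}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:var} and \ref{thm:crit}: Variational formula and Fourier criterion}

\begin{proof}[Proof of Theorem \ref{thm:var}]
If $\bar z\alpha\le1$, then $2\bar z^{7/2}\gamma^{1/2}=2\bar z^2\alpha(\bar z\alpha)^{3/2}\le2\bar z^2\alpha$, and Lemmas \ref{lem:upper} and \ref{lem:lower} give the claim. Otherwise $z\le\bar z^2\alpha$, and the claim holds because both quantities lie in $[0,z]$.
\end{proof}

Next we remove the window.

\begin{lemma}\label{lem:window}
We have $(1-\delta)^d\,\Psi_{\nu_B}(z)\le\sup\Phi_B\le(1+\delta)^d\,\Psi_{\nu_B}(z)$. Under \eqref{eq:delta}, it follows that $\Pi_B(z)-\Psi_{\nu_B}(z)\to0$ for each fixed $z$.
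\end{lemma}

\begin{proof}
Translate a profile $\varrho$ uniformly at random over a period, restrict it to a subcube of $W$ of side $1-\delta$, and extend it by zero. There is no interaction across the boundary of $W$, and restricting only removes non-negative interaction terms. The expected value of $\Phi_B$ is therefore at least $(1-\delta)^d\Phi_{\nu_B}(\varrho)$.

Conversely, extend a function $\varrho$ on $W$ by zero to a cube of side $1+\delta$ and repeat it periodically. Different copies do not interact, so this profile has value at least $(1+\delta)^{-d}\Phi_B(\varrho)$. The last assertion follows from Theorem \ref{thm:var}.
\end{proof}

Let $n=n(z)$. Since $\log(z/n)=n$, every profile $g$ satisfies
\begin{equation}\label{eq:identity}
\Phi_\nu(ng)=\fl(z)-n\,\M\psi(g)-\frac{n^2}2\,Q_\nu(g-1).
\end{equation}
Also, $\psi''(g)=1/g$ implies
\begin{equation}\label{eq:psi}
\psi(g)\ge\frac n{2z}(g-1)^2\qquad\text{for }0\le g\le z/n .
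\end{equation}

\begin{lemma}\label{lem:fluid}
Let $\kappa=\kappa(\nu)$.
\begin{enumerate}
\item We have $\fl(z)\le\Psi_\nu(z)\le\fl(z)+\kappa z^2/2$.
\item If $\kappa z\le1$, then $\Psi_\nu(z)=\fl(z)$.
\item If $\kappa n>1$, then $\Psi_\nu(z)\ge\fl(z)+\frac n8\min\{1,\kappa n-1\}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts a) and b) follow from \eqref{eq:parseval}, \eqref{eq:identity} and \eqref{eq:psi}, as we may assume $ng\le z$. For c), the Riemann--Lebesgue lemma provides $\xi$ with $\hat\nu(\xi)=-\kappa$. Take $g(x)=1+a\cos(\xi\cdot x)$ with $a^2=\min\{1,\kappa n-1\}$. For $|y|\le1$,
\[
\frac{\psi(1+y)+\psi(1-y)}2=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac{y^2}2+\frac{y^4}3 .
\]
So $\M\psi(g)\le a^2/4+a^4/8$, while $Q_\nu(g-1)=-\kappa a^2/2$. By \eqref{eq:identity},
\[
\Phi_\nu(ng)-\fl(z)\ge n\big((\kappa n-1)a^2/4-a^4/8\big)\ge na^4/8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
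Lemmas \ref{lem:window} and \ref{lem:fluid} give convergence for $z\le1$, and for all $z$ if $\kappa(\nu_B)\to0$. If $\kappa(\nu_B)\ge\kappa_0>0$ along a subsequence, Lemma \ref{lem:fluid} c) shows that convergence fails when $n(z)=2/\kappa_0$.

With periodic boundary, functions on $W$ are profiles, so $\fl(z)\le\sup\Phi_B\le\Psi_{\nu_B}(z)$. For the Euclidean ball, $\hat\nu_B(\xi)=\Gamma(m+1)(2/r)^mJ_m(r)$ with $m=d/2$ and $r=\delta|\xi|$. The Bessel function $J_m$ is positive on $(0,m]$ and bounded by $1$ in absolute value. Hence $\kappa(\nu_B)\le\Gamma(m+1)(2/m)^m=O(0.86^d)$. Theorem \ref{thm:var} and Lemma \ref{lem:fluid} a) now give $|\Pi_B(z)-\fl(z)|=O(\bar z^2\,0.95^d)$, and $1.02^2\cdot0.95<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ind}: Phase transition}

Fix $p$. We write $Q_d$, $\Phi_d$ and $\Psi_d$ for the quantities belonging to the product density $\phi_p^{\otimes d}$. The first lemma compares this density with the ball.

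\begin{lemma}\label{lem:product}
If $B$ is the $\ell_p$-ball, there are dilates $\nu_d$ of $\phi_p^{\otimes d}$ with $\sup_\xi|\hat\nu_B(\xi)-\hat\nu_d(\xi)|\to0$.
\end{lemma}

\begin{proof}
For $p=\infty$ we take $\nu_d=\nu_B$. Let $p<\infty$, let $X$ be uniform in the unit $\ell_p$-ball, and let $R^p$ be an independent Gamma variable of shape $1+d/p$. The identity $e^{-\|x\|_p^p}=\int_0^\infty\one\{\|x\|_p^p\le s\}e^{-s}\,ds$ shows that $RX$ has density $\phi_p^{\otimes d}$. With $r:=(1+d/p)^{1/p}$ we have $R/r\to1$ in probability.

For $\xi\ne0$ the variable $\xi\cdot X$ has an even log-concave density. Its law is thus a mixture of uniform laws on centered intervals, and its characteristic function $f$ is a mixture of dilates of $\sinc s:=\sin(s)/s$. Since $|s\sinc'(s)|\le2$, we get $|f(R)-f(r)|\le2\min\{1,|\log(R/r)|\}$. The expectation of this bound does not depend on $\xi$ and tends to zero.
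\end{proof}

The next inequality is uniform in the dimension. It bounds both the critical point and the growth of the pressure.

\begin{lemma}\label{lem:ternary}
For all $p$ and $d$, every profile satisfies $Q_d(\varrho)\ge(\M\varrho^{2/3})^3$. Consequently $\Psi_d(z)\le\sqrt{8z}/e$.
\end{lemma}

\begin{proof}
The density $\phi_p^{\otimes d}$ is a mixture of uniform densities $\nu$ on boxes $\prod_i[-r_i,r_i]$, so it suffices to treat such a $\nu$. Let $(a_{ij},b_{ij})$, for $i\le d$ and $j\ge1$, be independent pairs of bits. Each pair equals $(0,1)$ or $(1,0)$ with probability $\frac13$ each, and $(0,0)$ or $(1,1)$ with probability $\frac16$ each. The bits are uniform with correlation $-\frac13$, and their difference is uniform on $\{-1,0,1\}$. Put
\[
U_i:=2r_i\sum_{j\ge1}3^{-j}a_{ij},\qquad U'_i:=2r_i\sum_{j\ge1}3^{-j}b_{ij}.
\]
By the balanced ternary expansion, $U-U'$ has density $\nu$. Theorem \ref{thm:borell} and Jensen's inequality give
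\[
Q_\nu(\varrho)=\M_x\,\E[\varrho(x+U)\varrho(x+U')]\ge\M_x\big(\E\varrho(x+U)^{2/3}\big)^3\ge(\M\varrho^{2/3})^3 .
\]
The function $(1+s)e^{-s/3}$ is maximal at $s=2$. Taking $s=\log(z/u)$, we obtain $h(u)\le3\lambda u^{2/3}$ with $\lambda:=e^{-2/3}z^{1/3}$. Therefore
\[
\Phi_d(\varrho)\le\max_{y\ge0}\big(3\lambda y-\tfrac12y^3\big)=(2\lambda)^{3/2}=\sqrt{8z}/e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A profile on $\R^d$ is also a profile on $\R^{d+1}$, so $\Psi_d(z)$ is non-decreasing in $d$. By Lemmas \ref{lem:window} and \ref{lem:product} and \eqref{eq:parseval},
\[
\Pi_p(z)=\lim_d\Pi_B(z)=\sup_d\Psi_d(z).
\]

a) For $p\le2$ the function $e^{-|x|^p}$ is the characteristic function of a stable law. Thus $\hat\phi_p\ge0$ and $\kappa(\phi_p^{\otimes d})=0$. Apply Lemma \ref{lem:fluid} a).

b) Clearly $\kappa_\infty>0$. If $2<p<\infty$ and $\hat\phi_p\ge0$, then $e^{-|x|^p}$ would be a non-constant characteristic function of the form $1-o(x^2)$ at the origin. This is impossible, so $\kappa_p>0$. By \eqref{eq:identity}, $\Pi_p(z)=\fl(z)$ holds if and only if
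\begin{equation}\label{eq:stable}
2\,\M\psi(g)+n\,Q_d(g-1)\ge0\qquad\text{for all $d$ and all profiles $g$.}
\end{equation}
The numbers $n\ge0$ satisfying \eqref{eq:stable} form a closed interval starting at $0$. Let $n_p$ be its right endpoint. Lemma \ref{lem:fluid} c) in dimension one gives $n_p\le1/\kappa_p$. For $n=2$ we have $z=2e^2$ and $\sqrt{8z}/e=4=\fl(z)$, so Lemma \ref{lem:ternary} gives $n_p\ge2$. The analytic function $\fl$ agrees with $\Pi_p$ to the left of $n_pe^{n_p}$ and nowhere to the right. Hence $\Pi_p$ is not analytic there.

c) The upper bound is Lemma \ref{lem:ternary}. For the lower bound write $\kappa=\kappa_p$, choose $\xi\in\R$ with $\hat\phi_p(\xi)=-\kappa$, and put
\begin{equation}\label{eq:halfspace}
S(x):=\sqrt{2/d}\,\sum_{i=1}^d\cos(\xi x_i),\qquad\varrho:=z\,\one\{S\ge b\}.
\end{equation}
Let $X$ be uniform over a period, and let $Y$ be independent with density $\phi_p^{\otimes d}$. By the central limit theorem, $(S(X),S(X+Y))$ converges to a pair of standard Gaussian variables with correlation $-\kappa$. If both are at least $b$, their sum is at least $2b$. With $\sigma^2:=2/(1-\kappa)$ it follows that
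\[
\liminf_d\Phi_d(\varrho)\ge z\tau(b)-\tfrac12z^2\tau(\sigma b).
\]
Choose $b$ with $b^2/2=\frac{1-\kappa}{1+\kappa}\log z$. Then \eqref{eq:tail} gives $z\tau(\sigma b)\le\tau(b)$, and
\begin{equation}\label{eq:power}
\liminf_d\Phi_d(\varrho)\ge\tfrac12z\tau(b)\ge c\,z^{2\kappa/(1+\kappa)}/\sqrt{\log z}.
\end{equation}

It remains to show that $\theta_p$ exists. For $z\ge1$ let $G(z)\in[1,z]$ be the supremum of $\M\varrho$ over all $d$ and all profiles with $\varrho\le z$ and $Q_d(\varrho)\le\M\varrho$. The function $G$ is non-decreasing, and tensor products of profiles show that $G(zz')\ge G(z)G(z')$. By Fekete's lemma, $\log G(z)/\log z$ converges as $z\to\infty$. Since $h(u)\ge u$ on $[0,z]$, we have $\Pi_p(z)\ge G(z)/2$.

Conversely, let $z$ be large and $\ell:=1+2\log z$. Choose $d$ and $\varrho\le z$ with $\Phi_d(\varrho)\ge\Pi_p(z)/2\ge1$, and put $m:=\M\varrho$. By concavity, $\Phi_d(\varrho)\le h(m)-\frac12Q_d(\varrho)$. Thus $h(m)\ge1$, which forces $m\ge1/z$ and hence $h(m)\le m\ell$. We conclude that $Q_d(\varrho)\le2m\ell$ and $m\ge\Pi_p(z)/(2\ell)$. The profile $\varrho/(2\ell)$ is therefore admissible for $G(z)$, and $G(z)\ge\Pi_p(z)/(4\ell^2)$.
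\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ind}]
For $s>0$, the sum of $e^{s|I|}$ over all edge-free sets $I\subseteq\eta$ has expectation $Z(W,e^sz)$. Jensen's inequality gives $\E J/t\le\Pi_B(e^sz)/(sz)$. For $p=\infty$ take $s=1$. For $p\le2$ take $s=\log z$ and use $n(z^2)\le2\log z$.

For the lower bound let $A\subseteq W$, and delete one vertex from each edge of $\eta\cap A$. This shows $\E J/t\ge\Phi_B(z\one_A)/z$. Dilate the profile \eqref{eq:halfspace} by $\delta$ and apply the first construction in the proof of Lemma \ref{lem:window}. The result has the form $z\one_A$, and \eqref{eq:power} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}: Poisson and non-Poisson fluctuations}

Let $u$ and $\varepsilon$ be as in Lemma \ref{lem:upper}. By \eqref{eq:mart}, $u_1=z\one_{V_1}$. The random field $Y:=Ku_1$ is stationary on the torus and takes values in $[0,z]$. By \eqref{eq:young} and the Cauchy--Schwarz inequality,
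\[
\mu^2\{(y,y')\in B_0\times B_x:y\sim y'\}=\int_{B_x}\mu(B_0\cap B_{y'})\,\mu(dy')\le\gamma^{1/2}.
\]
Hence \eqref{eq:mecke} gives, for fixed $j$ and uniformly in $x$,
\begin{align}
\E\big[N(0)(N(0)-1)\cdots(N(0)-j+1)\big]&=\E Y(0)^j+o(1),\label{eq:factorial}\\
\Cov(N(0),N(x))&=\E|\chi\cap B_0\cap B_x|+\Cov(Y(0),Y(x))+o(1).\label{eq:cov}
\end{align}
Moreover, \eqref{eq:upper} shows that
\begin{equation}\label{eq:nearmax}
\E\,\Phi_B(u_\varepsilon)\ge\Pi_p(z)-o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local} a)]
Fix $n'\in(n,n_p)$ and put $g:=u_\varepsilon/n$. Inequality \eqref{eq:stable} holds with $n'$ in place of $n$, and it is invariant under dilations. By Lemma \ref{lem:product} and \eqref{eq:parseval}, it holds for $\nu_B$ and $g$ up to a deterministic error $o(1)$. So \eqref{eq:identity} yields
\[
\Phi_B(u_\varepsilon)\le\fl(z)-n(1-n/n')\,\M\psi(g)+o(1).
\]
Together with \eqref{eq:nearmax} and \eqref{eq:psi}, this gives $\E\|u_\varepsilon-n\|^2\to0$. By \eqref{eq:frozen} and stationarity, $\E(Y(0)-n)^2\to0$. The claims now follow from \eqref{eq:factorial}, the method of moments, and \eqref{eq:cov}.
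\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local} b)]
Put $m_s:=\int_Wu_s\,dx$. Since $h$ is concave and $\max_m(h(m)-m^2/2)=\fl(z)$,
\[
\Phi_B(u_\varepsilon)\le\fl(z)-\tfrac12\langle u_\varepsilon-m_\varepsilon,Ku_\varepsilon-m_\varepsilon\rangle\le\fl(z)+\tfrac z2\|Ku_\varepsilon-m_\varepsilon\| .
\]
Now $Ku_\varepsilon-m_\varepsilon=\E[Y-m_1\mid\cF_\varepsilon]$. Thus \eqref{eq:nearmax} and Jensen's inequality give
\begin{equation}\label{eq:order}
\liminf_d\E\|Y-m_1\|^2\ge4\big(\Pi_p(z)-\fl(z)\big)^2/z^2>0 .
\end{equation}
For $\xi\in2\pi\Z^d$ let $w(\xi)$ be the expected squared modulus of the Fourier coefficient of $u_1$ at $\xi$. Then $\sum_\xi w(\xi)\le z^2$, and
\[
\Cov(Y(0),Y(x))=\Var m_1+\Gamma(x),\qquad\Gamma(x):=\sum_{\xi\ne0}w(\xi)\,\hat\nu_B(\xi)^2\cos(\xi\cdot x).
\]
Since $\Gamma(0)=\E\|Y-m_1\|^2$, the first claim follows from \eqref{eq:order} and \eqref{eq:cov} with $x=0$.

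Let $p=\infty$. Put $y:=\delta\xi$ and $s:=\sum_i\min\{1,y_i^2\}$. Then $\hat\nu_B(\xi)^2=\prod_i\sinc^2y_i\le e^{-s/3}$. For $r\ge1$ we get
\[
\hat\nu_B(\xi)^2\sum_{i=1}^d\big(1-\cos(ry_i)\big)\le2r^2se^{-s/3}\le3r^2 .
\]
The weights $w$ are invariant under permutations of the coordinates. Therefore $\Gamma(0)-\Gamma(r\delta e_1)\le3r^2z^2/d$. Together with \eqref{eq:cov} and \eqref{eq:order}, this proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:higher}: Higher simplices}\label{sec:higher}

Here $\chi$ is $\eta$ conditioned on $F_k=0$, and simplex means $k$-simplex. We use three integrals computed in \cite[Section 4.1]{Gry}.
\begin{itemize}
\item The $k$-tuples forming a simplex with a given point have volume $\delta^{dk}(k+1)^d$.
\item The ordered configurations of two simplices with $r$ common vertices, one of which is given, have volume $\delta^{d(2k+1-r)}a(r)^d$, where
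\[
a(r):=\frac{2(k+2)(k+1-r)}{r+1}+r .
\]
\item In a uniformly random simplex the $d$ coordinates are independent. In each coordinate the difference of two vertices, divided by $\delta$, has density
\[
f(y)=\frac{1+(k-1)(1-|y|)}{k+1}\qquad\text{on }[-1,1].
\]
\end{itemize}
In particular, a given point forms on average
\[
\lambda:=(t\delta^d)^k(k+1)^d/k!=(k+1)\beta
\]
simplices with points of $\eta$.

A \emph{random tree} $\cT$ is built from the root $0$ by attaching finitely many simplices according to a pattern that does not depend on $d$. To attach a simplex at a vertex $x$ means to add $k$ children of $x$. Their displacements from $x$ are independent of $\chi$ and of all earlier choices, and are uniform subject to forming a simplex with $x$.

\begin{lemma}\label{lem:tree}
For each pattern, the following hold with probability tending to one.
\begin{enumerate}
\item Every simplex of $\chi\cup\cT$ with at least two vertices in $\cT$ is an attached simplex.
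\item No two distinct simplices, each with exactly one vertex in $\cT$, share a point of $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two vertices of $\cT$ that lie in no common attached simplex. In each coordinate their difference, divided by $\delta$, is a sum of at least two independent variables with density $f$. It lies in $(1,2)$ with a fixed positive probability. So the probability that the two vertices are adjacent tends to zero.

For a) it remains to exclude simplices with $r\in\{2,\dots,k\}$ vertices in one attached simplex and the others in $\chi$. By \eqref{eq:mecke}, their expected number is
\[
O\big((t\delta^d)^{k+1-r}a(r)^d(k+1)^{-d}\big)=O\Big(\big(a(r)\,(k+1)^{-2+(r-1)/k}\big)^d\Big).
\]
We have $a(1)=(k+1)^2$ and $a(k+1)=k+1$. The bound therefore tends to zero if $\log a$ is strictly convex on $[1,k+1]$. Write $a(r)=D(r)/(r+1)$, where $D$ is a monic quadratic polynomial. Then
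\[
DD''-(D')^2=2r(r+1)+4r(k+1-r)-1>0
\]
on that interval, and $-\log(r+1)$ is convex as well. This proves a).

For b), apply \eqref{eq:mecke} to the $k$ points of $\chi$ in the first simplex. This bounds the probability that b) fails by a sum over $x\in\cT$. Each term is $\lambda$ times the probability that a) fails for the tree with one more simplex attached at $x$.
\end{proof}

For a finite set $S$ put $q(S):=\PP(F_k(\chi\cup S)=0)$. Let $g=g(\lambda)\in(0,1)$ solve $g=e^{-\lambda g^k}$.

\begin{lemma}\label{lem:small}
If $2^k\lambda\le\log\frac32$, then $q(\{0\})\to g$.
\end{lemma}

\begin{proof}
Let $\Delta\le1$ be the supremum of $2^{-|S|}\limsup_d\E|q(S)-g^{|S|}|$ over all patterns and all non-empty sets $S$ of vertices from a single generation. Fix such a set and put $s:=|S|$.

An \emph{arm} is a pair $(x,T)$ such that $x\in S$, $T\subseteq\chi$, and $T\cup\{x\}$ is a simplex. Let $D_i$ count the sets of $i$ arms whose sets $T$ are pairwise disjoint. By \eqref{eq:mecke},
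\[
\E[D_i\mid S]=\frac{(\lambda s)^i}{i!}\,\E[q(S_i)\mid S].
\]
Here $S_i$ consists of the $ik$ children created by attaching $i$ new simplices at independent uniform elements of $S$.

Let $\mathcal E$ be the event that some simplex of $\chi\cup S$ has two vertices in $S$, or that two arms share a point of $\chi$. By \eqref{eq:mecke}, $\E[D_i\one_{\mathcal E}]$ is at most $(\lambda s)^i/i!$ times the probability that $\mathcal E$ occurs with $\chi\cup S_i$ in place of $\chi$. This tends to zero by Lemma \ref{lem:tree}. Outside $\mathcal E$, the variable $D_i$ counts all sets of $i$ arms, and $F_k(\chi\cup S)=0$ exactly when there is no arm. The Bonferroni inequalities therefore give, for every $m\ge1$,
\[
\Big|\one\{F_k(\chi\cup S)=0\}-\sum_{i<m}(-1)^iD_i\Big|\le D_m+\one_{\mathcal E}\sum_{i<m}D_i .
\]
Take conditional expectations given $S$. Let $d\to\infty$ and then $m\to\infty$. Since $\sum_i(-\lambda sg^k)^i/i!=g^s$, we obtain
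\[
\limsup_d\E|q(S)-g^s|\le\sum_{i\ge1}\frac{(\lambda s)^i}{i!}\,2^{ik}\Delta\le\Big(\frac32\Big)^s\Delta .
\]
Thus $\Delta\le\frac34\Delta$, and so $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
\emph{Small $\beta$.} Differentiating the power series of $e^t\PP(F_k=0)$ in $t$, with $\delta$ fixed, gives $\partial_t\log\PP(F_k=0)=q(\{0\})-1$. Replacing $t$ by $st$ replaces $\lambda$ by $s^k\lambda$. For $\beta\le\beta_0:=2^{-k}\log(\frac32)/(k+1)$, Lemma \ref{lem:small} and dominated convergence yield
\[
-\tfrac1t\log\PP(F_k=0)\to\int_0^1\big(1-g(s^k\lambda)\big)\,ds .
\]
The integral equals $I_k(\beta)$. Indeed, with $g=g(s^k\lambda)$,
\[
\frac d{ds}\big(sI_k(s^k\beta)\big)=\psi(g)+s^k\lambda g^{k+1}=1-g .
\]

\emph{Large $\beta$.} Let $A\subseteq W$. The same differentiation applies to $\eta\cap A$. By \eqref{eq:mecke}, the probability that a point completes a simplex with the conditioned process is at most the expected number of simplices it forms with $\eta\cap A$. Integration gives $\log\PP(F_k(\eta\cap A)=0)\ge-\E F_k(\eta\cap A)$. If we also require that $\eta$ has no points outside $A$, we get
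\begin{equation}\label{eq:trial}
-\tfrac1t\log\PP(F_k=0)\le1-\PP(X_0\in A)+\beta\,\PP(X_0,\dots,X_k\in A),
\end{equation}
where $(X_0,\dots,X_k)$ is a uniformly random simplex on the torus.

The Fourier transform
\[
\hat f(\xi)=\frac{2\sinc\xi+(k-1)\sinc^2(\xi/2)}{k+1}
\]
vanishes at $2\pi$ and has positive derivative there. So we can fix $\xi$ with $\hat f(\xi)=-r$ for some $r\in(0,1/k)$. Since $\delta\to0$, there are $\xi_d\in2\pi\Z$ with $\delta\xi_d\to\xi$. Define $S$ as in \eqref{eq:halfspace} with frequency $\xi_d$, and let $A:=\{S\ge b\}$. The vector $(S(X_0),\dots,S(X_k))$ converges to standard Gaussian variables with pairwise correlation $-r$. Considering their sum, we see that the last probability in \eqref{eq:trial} is at most $\tau(\sigma b)+o(1)$, where
\[
\sigma^2:=\frac{k+1}{1-kr}>k+1 .
\]
Choose $b$ with $e^{(\sigma^2-1)b^2/2}=2\beta$. By \eqref{eq:tail}, as $\beta\to\infty$,
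\[
\limsup_d\ -\tfrac1t\log\PP(F_k=0)\le1-\tfrac12\tau(b)\le1-\beta^{-1/(\sigma^2-1)-o(1)} .
\]
On the other hand, $g(\lambda)=\beta^{-1/k+o(1)}$, and so $1-I_k(\beta)\le g(1-\log g)=\beta^{-1/k+o(1)}$. Since $\sigma^2-1>k$, the strict inequality holds for all large $\beta$.

Finally, an analytic function on $(0,\infty)$ that agrees with $I_k$ on $(0,\beta_0]$ agrees with it everywhere. This proves the last assertion.
\end{proof}

\end{document}
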